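# Defining Graph Classes without Theoretical Terms Using Size-Bounded Formal Graph Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal Graph System (FGS) is a logic programming system whose terms are graphs. We ask which graph theoretical notions have a size-bounded FGS program without theoretical terms, that is, without auxiliary predicates. We show that every minor-closed class has such a program, whether or not its treewidth is bounded. Our main result is that the graphs containing no subdivision of a fixed graph $H$ have no such program if $H$ has minimum degree at least 4. Hence, for a regular graph $H$, a program exists if and only if its degree is at most 3. In particular, one exists for $K_{3,3}$ and none exists for $K_5$. All these classes have weakly reducing programs without theoretical terms, so the two hypothesis spaces are separated with no complexity assumption. We also settle the question for forbidden 2-connected subgraphs and for $q$-colorability.

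## 1 Introduction

An inductive definition explains a class of graphs by telling how its members are built from other members. Formal Graph System (FGS, [15]) is a language for such definitions. Its programs are Horn clauses whose arguments are graphs with hyperedge variables.

In [11], Miyahara et al. studied two hypothesis spaces of FGS programs. In a *weakly reducing* rule, no premise is larger than the conclusion. In a *size-bounded* rule, all premises together are no larger than the conclusion. Following [12], their system KD-FGS either infers a program from examples or refutes the hypothesis space. For two-terminal series parallel (TTSP) graphs it refuted two small size-bounded spaces, and they asked whether any size-bounded program exists.

A refutation can have two causes. The bound on the number of rules may be too small, or the notion may have no definition in terms of itself at all. In the second case, further rules are useless unless one also introduces *theoretical terms*, that is, auxiliary predicates. Experiments with bounded programs do not tell these cases apart. We call a program *plain* if it has no theoretical terms, and we ask which notions have plain programs.

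The closest earlier work is on graph reduction. TTSP graphs are characterized by series and parallel reductions [16], and these give a plain size-bounded program when read backwards (see Section 2). In [2], Arnborg, Courcelle, Proskurowski and Seese found finite reduction systems for all classes of bounded treewidth definable in monadic second-order logic. This covers the minor-closed classes that exclude a planar graph. The need for nonterminal labels in reduction systems was studied for pointer structures in [3]. Lower bounds for FGS must deal with more general rules, which may preserve size, have several premises, and repeat, rearrange or discard subgraphs of unbounded size.

In this paper we treat classes of unbounded treewidth. First we show that every minor-closed class has a plain size-bounded program. The deep ingredient here is a theorem of Baste, Sau and Thilikos [4]. Then we prove our main result, that this fails for every excluded subdivision of minimum degree at least 4. For such a class and any proposed program, we construct a member that can be concluded only from an isomorphic copy of itself. Thus the graphs with no subdivision of $K_{3,3}$ have a plain size-bounded program, and so do the planar graphs, while the graphs with no subdivision of $K_5$ have none.

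In Section 2, we relate plain programs to local replacements. In Section 3, we give programs for minor-closed classes. In Section 4, we prove the lower bound for excluded subdivisions. In Section 5, we compare the two hypothesis spaces on further graph theoretical notions.

## 2 FGS Programs without Theoretical Terms

Graphs are finite, undirected, unlabeled and loopless. Parallel edges are allowed, as they are in TTSP graphs. Excluded minors, subdivided graphs and forbidden subgraphs are always simple, so parallel edges do not affect membership in the classes they define. The *size* of a graph $G=(V,E)$ is $|G|=|V|+|E|$. Its *cycle rank* is $|E|-|V|$ plus the number of its components.

A *piece* is a graph with a list of distinct vertices, called *ports*. Its other vertices are *inner*. A piece is *nontrivial* if it has an edge or an inner vertex. For pieces $A$ and $F$ with the same ports, $A\oplus F$ is the graph obtained by gluing them along the ports and keeping all edges.

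A *term graph* $g$ is a graph with a multiset of *variables*. Each variable is a labeled list of distinct vertices, and variables with the same label have the same length. The size $|g|$ counts vertices, edges and variables. A *ground substitution* $\theta$ binds each label to a piece with the corresponding number of ports. As in [11], erasing is disallowed, so these pieces are nontrivial. The graph $g\theta$ is obtained by replacing each variable by a fresh copy of its piece.

A *plain program* $\Gamma$ is a finite set of rules
$$p(g)\leftarrow p(g_1),\dots,p(g_m)\qquad(m\ge0)$$
with a single unary predicate $p$. It *defines* the least isomorphism-closed class that contains $g\theta$ whenever it contains $g_1\theta,\dots,g_m\theta$. The program is *weakly reducing* if always $|g\theta|\ge|g_i\theta|$, and *size-bounded* if always $|g\theta|\ge\sum_i|g_i\theta|$. By [11, Lemma 1], each condition is equivalent to the same inequality for the sizes of $g,g_1,\dots,g_m$ together with the same inequality for the numbers of occurrences of each variable label.

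Let $\mathcal C$ be a class of graphs. A *sound step* for $\mathcal C$ is a tuple $(A;B_1,\dots,B_m)$, $m\ge1$, of pieces with the same ports such that $|B_i|\le|A|$ for all $i$ and, for every nontrivial piece $F$,
$$B_1\oplus F,\dots,B_m\oplus F\in\mathcal C\quad\Longrightarrow\quad A\oplus F\in\mathcal C .$$
The step is *single* if $m=1$.

**Lemma 1.** *Fix a finite set of sound steps for $\mathcal C$ and a well-founded order on graphs. Suppose that every sufficiently large $G\in\mathcal C$ has the form $A\oplus F$ for one of the steps, where all $B_i\oplus F$ belong to $\mathcal C$ and precede $G$. Then $\mathcal C$ has a plain weakly reducing program. If all steps are single, the program is size-bounded.*

*Proof.* For a piece $X$, let $X[x]$ be the term graph obtained by placing one variable labeled $x$ on its ports. For each step take the rule
$$p(A[x])\leftarrow p(B_1[x]),\dots,p(B_m[x]).$$
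Add a fact for each member of $\mathcal C$ of size at most $N$, where $N$ exceeds the threshold in the hypothesis and every $|A|$. By soundness, only members of $\mathcal C$ are derived. If $|A\oplus F|>N$, then $F$ is nontrivial. So every member is derived, by well-founded induction. ∎

Unless stated otherwise, we order graphs by size. For example, let $B$ be an edge between two ports, and let $A$ be a path of length 2 or a pair of parallel edges. Subdividing or doubling an edge preserves TTSP graphs, and every TTSP graph with at least two edges arises in this way [16]. Taking one copy of each step for each way of marking ports as terminals, the same construction gives a size-bounded program for TTSP graphs.

The next lemma is a converse for graphs that have no small balanced separator. For $I\subseteq V(G)$, let $N(I)$ be the set of vertices outside $I$ with a neighbor in $I$. Let $A_I=G-I$, and let $F_I$ consist of $I\cup N(I)$ and the edges meeting $I$. We regard both as pieces with ports $N(I)$, so that $G=A_I\oplus F_I$.

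**Lemma 2.** *Let $\mathcal C$ be closed under subgraphs and not contain all graphs. Suppose that it is defined by a plain weakly reducing program $\Gamma$ whose heads have at most $k$ vertices. Let $G\in\mathcal C$ be such that, whenever $|U|\le k$, the graph $G-U$ has a component $Q_U$ with more than half of the vertices of $G$.*

*Then there is a set $U$ with $|U|\le k$ such that every $I\subseteq V(Q_U)$ has a sound step $(A_I;B_1,\dots,B_m)$ with the following properties.*

1. *Each $B_i\oplus F_I$ belongs to $\mathcal C$ and is not isomorphic to $G$.*
2. *Each port outside $U$ has the same degree in $B_i$ as in $A_I$.*
3. *If $\Gamma$ is size-bounded, the step is single.*

*Proof.* Take a derivation of $p(G)$ of least height. Let its last rule have head $p(g)$, with $G=g\theta$. No premise of this rule instance is isomorphic to $G$. Put $U=V(g)$.

Since $Q_U$ is connected, it lies among the inner vertices of the piece substituted for one variable, with label $x$ say. It has more than half of the vertices, so $x$ occurs only once in $g$. Hence $x$ occurs at most once in each premise, and at most once in the whole body if $\Gamma$ is size-bounded.

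The piece bound to $x$ contains $F_I$, and the vertices of $I$ are inner in it. Exchange $F_I$ in this binding for an arbitrary nontrivial piece $F$. The head becomes $A_I\oplus F$. The premises containing $x$ become $B_1\oplus F,\dots,B_m\oplus F$, where the $B_i$ do not depend on $F$. The other premises are unchanged and belong to $\mathcal C$.

If $m=0$, then $A_I\oplus F\in\mathcal C$ for every such $F$, which is false when $F$ contains a nonmember. So $m\ge1$. Since $\Gamma$ is weakly reducing, $|B_i|\le|A_I|$, and we have a sound step satisfying 1 and 3. A port outside $U$ is an inner vertex of the binding of $x$, which gives 2. ∎

## 3 Size-Bounded Programs for Minor-Closed Classes

In this section we show that every large member of a proper minor-closed class contains a bounded piece that can be replaced by a smaller one. We use two results on $K_q$-minor-free graphs.

Call two simple pieces $A$ and $B$ *$h$-equivalent* if they induce the same graph on their ports and the following holds. For every piece $F$ with no edge between ports, $A\oplus F$ and $B\oplus F$ have the same simple minors with at most $h$ vertices and at most $h$ edges.

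**Small representatives** [4, Sections 2 and 6]. For every $q$ and $h\ge q^2$ there is $c\ge1$ such that every simple $K_q$-minor-free piece with $t\ge1$ ports is $h$-equivalent to a piece of size at most $ct$.

The bound in [4] is on the number of vertices. It also bounds the size, since the representative is again $K_q$-minor-free and so has linearly many edges [10].

**Separators** [1]. Let $\gamma=q^{3/2}$. The vertex set of an $n$-vertex $K_q$-minor-free graph is a union $V_1\cup V_2$ with $|V_1\cap V_2|\le\gamma\sqrt n$, such that $V_1\setminus V_2$ and $V_2\setminus V_1$ have at most $2n/3$ vertices each and no edge joins them.

Let $\mathcal C$ be a nonempty minor-closed class that does not contain all graphs. It has finitely many excluded minors [13]. Choose $q\ge4$ so that each has at most $q-3$ vertices. Put $h=4q^2$, and take $c$ as above.

A variable of an FGS rule can be bound to a piece with edges between ports, and $h$-equivalence says nothing about such pieces. The following lemma deals with them.

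**Lemma 3.** *For every simple piece $A\in\mathcal C$ with $t\ge1$ ports, there is a piece $B$ with $|B|\le4ct$ such that*

1. *$B\oplus F\in\mathcal C$ implies $A\oplus F\in\mathcal C$ for every $F$, and*
2. *the converse holds if $F$ has no edge between ports.*

*Proof.* Obtain $A^+$ by adding a triangle $X$ of three new ports, joined to all vertices of $A$. This piece is $K_q$-minor-free. Let $B^+$ be $h$-equivalent to it and of size at most $c(t+3)$. Put $B=B^+-X$.

(1) Suppose that an excluded minor $H$ is a minor of $A\oplus F$. Obtain $H^+$ by adding three universal vertices to $H$. Obtain $F^+$ by adding the ports $X$, joining them to all inner vertices of $F$, and then subdividing each edge between ports. Then $H^+$ is a minor of $A^+\oplus F^+$, and hence of $B^+\oplus F^+$.

Since $H^+$ has minimum degree at least 3, it remains a minor when the subdividing vertices are suppressed. Deleting $X$ destroys at most three branch sets, and $H^+$ minus any three vertices contains $H$. So $H$ is a minor of $B\oplus F$.

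(2) Suppose that $A\oplus F\in\mathcal C$ and that an excluded minor $H$ is a minor of $B\oplus F$. Obtain $F'$ from $F$ by adding three disjoint copies of $K_q$, each consisting of one port of $X$ and $q-1$ new inner vertices. The disjoint union of $H$ and three copies of $K_q$ is a minor of $B^+\oplus F'$, and hence of $A^+\oplus F'$.

A model of $K_q$ restricts to a model in a single block. The only blocks of $A^+\oplus F'$ with a $K_q$ minor are the three new cliques. So the three models of $K_q$ occupy all vertices of these cliques, and the model of $H$ lies in $A\oplus F$. This is a contradiction. ∎

The next lemma is a form of the divisions of Frederickson [7].

**Lemma 4.** *For every $a\ge1$ there is $N$ with the following property. Every simple $K_q$-minor-free graph $G$ with more than $N$ vertices has the form $A\oplus F$, where $A$ is an induced subgraph with $t\ge1$ ports and $at<|V(A)|\le N$.*

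*Proof.* Put $\beta=8a\gamma$ and $N=12\beta^2$. A *region* is a pair $(R,P)$ with $P\subseteq R\subseteq V(G)$, where $P$ contains every vertex of $R$ with a neighbor outside $R$. Its *value* is
$$|R|/2+\beta\sqrt{|R|}-a|P|.$$
The region $(V(G),\emptyset)$ has positive value.

Suppose that $(R,P)$ has positive value and $n=|R|>N$. Separate $G[R]$ into $V_1,V_2$, and put $P_i=(P\cap V_i)\cup(V_1\cap V_2)$. Then $n/3\le|V_i|<n$, and
$$|V_1|+|V_2|\ge n,\qquad \sqrt{|V_1|}+\sqrt{|V_2|}\ge\tfrac54\sqrt n,\qquad |P_1|+|P_2|\le|P|+2\gamma\sqrt n .$$
So the values of the regions $(V_i,P_i)$ sum to at least that of $(R,P)$, and one of them is positive.

Repeating this, we reach a region of positive value with $N/3<|R|\le N$. Here $\beta\sqrt{|R|}<|R|/2$, so $|R|>a|P|$. Take $A=G[R]$ with ports $P$. If $P$ is empty, make any one vertex a port, which is enough since $|R|>a$. ∎

**Theorem 1.** *Every minor-closed class is defined by a plain size-bounded program.*

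*Proof.* The empty class needs no rule. For the class of all graphs, use the steps deleting an edge or an isolated vertex.

Otherwise, apply Lemma 4 with $a=4c$. For each of the finitely many simple pieces $A\in\mathcal C$ with $t\ge1$ ports and $4ct<|V(A)|\le N$, take the step $(A;B)$ of Lemma 3. Add the step that deletes one of two parallel edges. These steps are sound and single, and they decrease size.

A sufficiently large member of $\mathcal C$ either has parallel edges or decomposes as in Lemma 4. In the second case $F$ has no edge between ports, so $B\oplus F\in\mathcal C$. Now Lemma 1 applies. ∎

## 4 A Lower Bound for Excluded Subdivisions

Let $\mathcal T(H)$ be the class of graphs containing no subdivision of $H$. In this section $H$ has minimum degree $d+1\ge4$, and $v$ is a fixed vertex of that degree. We assume that $\mathcal T(H)$ has a plain size-bounded program with heads of at most $k$ vertices, and derive a contradiction.

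Our test graph has one vertex of large degree too few to contain a subdivision of $H$, and it is locally a tree. A replacement therefore cannot save size by merging vertices. A counting argument will show that it must replace trees by trees, and soundness will force these trees to be the same.

We use two standard facts.

**(Y)** For every even $D\ge4$ there are simple bipartite $D$-regular $D/2$-connected graphs of arbitrarily large girth.

Indeed, the free group of rank $D/2$ is residually finite. So it has a finite quotient whose kernel contains no short nontrivial word and no word of odd length. Take its Cayley graph. A connected vertex-transitive graph of degree $D$ has connectivity at least $2(D+1)/3$ [8, Theorem 3.4.2].

**(L)** In a $10r$-connected graph, any $r$ or fewer disjoint pairs of vertices can be joined by vertex-disjoint paths [14].

**The test graph.** Put $s=|V(H)|-1$, $r=|E(H)|$ and $w=3(k+s)$. Choose an even $D\ge2w+20r$ with $D\equiv2\pmod{d-2}$. Take a graph $Y$ from (Y) whose girth exceeds $w$ and is so large that $Y$ contains a set $Z$ of $s$ vertices at pairwise distances greater than $w$. We call these vertices *hubs*.

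Obtain $G$ by replacing each $y\notin Z$ by a path $T_y$ on $(D-2)/(d-2)$ vertices. Distribute the $D$ edges at $y$ so that every vertex of $T_y$ has degree $d$. For a hub $z$, let $T_z$ be $z$ itself. Only $s$ vertices of $G$ have degree above $d$, so $G\in\mathcal T(H)$.

If $|U|\le k$, the paths $T_y$ avoiding $U$ lie in one component of $G-U$, because $Y$ is $(k+1)$-connected. This component has more than half of the vertices, because $|V(Y)|>2(k+s)$. Let $U$ be given by Lemma 2.

Start with $W=Z\cup\{y: T_y\text{ meets }U\}$. While $Y$ has a path of length 2 or 3 with its ends in $W$ and its interior outside $W$, add that interior to $W$. By the girth condition, each addition joins different components of $Y[W]$. So the process ends with $|W|\le w$, and $Y[W]$ is a forest. Now each vertex outside $W$ has at most one neighbor in $W$, and those having one are pairwise nonadjacent.

Let $P$ consist of the vertices in the paths $T_y$, $y\notin W$, that have a neighbor in some $T_{y'}$ with $y'\in W\setminus Z$. Put
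$$I=\bigcup_{y\notin W}V(T_y)\setminus P,\qquad A=A_I .$$
Then $I\subseteq V(Q_U)$ and $N(I)=P\cup Z$. The piece $A$ is a forest. Its inner vertices have degree $d$, the vertices of $P$ are leaves, and each component contains at most one hub.

Lemma 2 gives a single sound step $(A;B)$ such that $B\oplus F_I\in\mathcal T(H)$ and $B\oplus F_I\not\cong G$. Since $P$ avoids $U$, its vertices also have degree 1 in $B$. We shall show that $B$ is isomorphic to $A$ by a map fixing the ports.

Call a piece with ports $P\cup Z$ *thin* if it has no inner vertex, has at most $r$ edges, and has at most one edge at each vertex of $P$.

**Lemma 5.** *If $M$ is thin, then $B\oplus M\in\mathcal T(H)$.*

*Proof.* Assign a vertex of $Y-W$ to each end of each edge of $M$. To an end $a\in P$, assign the $y$ with $a\in T_y$. To the ends at a hub $z$, assign distinct neighbors of $z$ outside $W$. By the construction of $W$, all assigned vertices are distinct.

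The graph $Y-W$ is $10r$-connected, so (L) joins the assigned pairs by disjoint paths. These lift to paths in $F_I$ that realize the edges of $M$. They contain hubs only as ends and are otherwise disjoint.

They may pass through vertices of $P$ that are isolated in $M$. Such vertices are leaves of $B\oplus M$ and lie on no subdivision of $H$ there. Hence a subdivision of $H$ in $B\oplus M$ would give one in $B\oplus F_I$. ∎

**Cells.** Let $X$ be $A$ or $B$. A *cell* $K$ of $X$ is a component of $X-Z$, together with its edges to $Z$ and their ends. Its *terminals* are its vertices in $P\cup Z$. Let $\ell(K)$ and $j(K)$ count its terminals in $P$ and in $Z$, respectively. Let $\|K\|$ count its edges and inner vertices. The *excess* of $K$ is
$$\varepsilon(K)=(d-2)\|K\|-d\,\ell(K).$$
Let $e$ be the number of edges of $B$ between hubs. The piece $A$ has no such edge, so $|B|\le|A|$ gives
$$\sum_{K\text{ cell of }B}\varepsilon(K)+(d-2)e\ \le\sum_{K\text{ cell of }A}\varepsilon(K).\tag{1}$$

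Consider a tree $T$ of maximum degree at most $d$ whose leaves are $\ell+j\ge2$ terminals. It has $i\ge(\ell+j-2)/(d-2)$ other vertices and $i+\ell+j-1$ edges. Therefore
$$(d-2)\|T\|-d\ell\ \ge\ dj-d-2,\tag{2}$$
with equality exactly when all its non-leaves have degree $d$. In particular, a cell of $A$ has excess $-d-2$ if it has no hub, and $-2$ if it has one.

For a cell $K$ of $B$ with $\ell(K)\ge1$, keep just one edge at each of its hubs, and then take a minimal subtree $T$ containing all its terminals. Put $\rho(K)=\|K\|-\|T\|$.

**Lemma 6.** *Such a cell satisfies $\varepsilon(K)\ge d\,j(K)-d-2+(d-2)\rho(K)$. If equality holds, every non-leaf of $T$ has degree $d$.*

*Proof.* If $T$ is a single vertex, the inequality is strict. Otherwise its leaves are exactly the terminals, and by (2) it suffices to show that its maximum degree is at most $d$.

A vertex of larger degree has $d+1$ paths in $T$ to distinct terminals, disjoint except at their start. Identify $Z$ with $V(H)\setminus\{v\}$ so that the hubs among these terminals are neighbors of $v$. Let $M$ consist of the edges of $H-v$ and a matching from the other ends of the paths to the remaining neighbors of $v$. Then $M$ is thin and $B\oplus M$ contains a subdivision of $H$, contrary to Lemma 5. ∎

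Call a cell of $B$ *cheap* if its excess is negative. A cell with $\ell(K)=0$ has positive excess. By Lemma 6, a cheap cell has either $j(K)=0$ and $\rho(K)\le4$, or $j(K)=1$ and $\rho(K)\le1$. Thus it has at most one hub, at most two edges to that hub, and cycle rank at most 4.

**Lemma 7.** *Let $K$ be cheap, let $a\in P$ lie in $K$, and let $K^\circ$ be the cell of $A$ containing $a$. Then every terminal of $K^\circ$ is a terminal of $K$.*

*Proof.* Suppose that a terminal $b$ of $K^\circ$ is not in $K$. Let $z$ be the hub of $K$, if there is one. Identify $Z$ with $V(H)\setminus\{v\}$, and choose a neighbor $u$ of $v$, so that $z$ is another neighbor of $v$ and $u=b$ if $b$ is a hub.

Let $F$ have the single inner vertex $v$, all edges of $H$ except $vu$, the edge $va$, and the edge $bu$ if $b\in P$. The path from $a$ to $b$ in $K^\circ$ completes a subdivision of $H$ in $A\oplus F$. By soundness, $B\oplus F$ contains a subdivision $S$ of $H$.

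If $v$ were not a branch vertex of $S$, we could delete its unused edges and then delete or suppress it. This would turn $F$ into a thin piece, contrary to Lemma 5. So $v$ is a branch vertex, and $S$ uses all its $d+1$ edges.

We claim that $K-Z$ contains no branch vertex. At most three edges of $B\oplus F$ leave $K-Z$, namely $va$ and the edges to $z$. Suppose that it contains $n\ge1$ branch vertices. Since $H$ is simple and has minimum degree at least 4, at least $n(5-n)$ paths of $S$ lead from them to branch vertices outside $K-Z$. Hence $n\ge5$. By summing degrees, the part of $S$ in $K-Z$ has at least $n-3/2$ more edges than vertices. Its cycle rank is therefore at least 5, which is impossible in a cheap cell.

So the path of $S$ starting with $va$ must leave $K-Z$, and it can only go to $z$. Together with the edge $vz$, it gives a cycle of $S$ with at most two branch vertices. This contradicts the simplicity of $H$. ∎

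**Lemma 8.** *The piece $B$ has no edge between hubs. Its cells correspond bijectively to those of $A$. Corresponding cells are trees with the same leaves, and all their non-leaves have degree $d$.*

*Proof.* For each cheap cell $K$, choose one cell $K^\circ$ as in Lemma 7. Distinct cells are disjoint on $P$, so the map $K\mapsto K^\circ$ is injective. By Lemmas 6 and 7,
$$\varepsilon(K)\ \ge\ d\,j(K)-d-2\ \ge\ d\,j(K^\circ)-d-2\ =\ \varepsilon(K^\circ).$$
All other cells of $B$ have nonnegative excess, and all cells of $A$ have negative excess. Comparing with (1), we obtain the following:

- $e=0$, and every cell of $A$ is some $K^\circ$;
- the displayed inequalities are equalities;
- every cell of $B$ that is not cheap has excess zero.

The cheap cells therefore cover $P$. Any other cell would have $\ell=0$ and positive excess, so there is none. Each $K$ has exactly the terminals of $K^\circ$. Finally, equality and Lemma 6 give $\rho(K)=0$ and the assertion about degrees. ∎

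**Lemma 9.** *Corresponding cells $K$ and $K^\circ$ are isomorphic by a map fixing their leaves.*

*Proof.* Let $a_1,b_1,a_2,b_2$ be distinct leaves such that the paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ are disjoint in $K^\circ$. We first show that they are also disjoint in $K$.

Suppose that in $K$ they meet at a vertex $y$. After exchanging $a_2$ and $b_2$ if necessary, $y$ separates $\{a_1,a_2\}$ from $\{b_1,b_2\}$ in $K$. At most one leaf is a hub, so by exchanging the two sets we may assume $a_1,a_2\in P$.

Identify $Z$ with $V(H)\setminus\{v\}$ so that the hub $z$ of $K$, if there is one, is a neighbor of $v$. Choose distinct neighbors $u_1,u_2$ of $v$ such that $u_i=z$ exactly when $b_i=z$. Let $F$ have the inner vertex $v$, all edges of $H$ except $vu_1$ and $vu_2$, the edges $va_1$ and $va_2$, and the edge $b_iu_i$ whenever $b_i\in P$. Then $A\oplus F$ contains a subdivision of $H$, so $B\oplus F$ contains one, say $S$.

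By Lemma 8, only $v$ and the hubs can have degree above $d$ in $B\oplus F$. So they are exactly the branch vertices of $S$, and all edges at $v$ are used. The paths of $S$ starting with $va_1$ and $va_2$ cannot return to $v$, so each runs in $K$ to $b_1$, $b_2$ or $z$. If $z\notin\{b_1,b_2\}$, neither runs to $z$, because $vz$ is already an edge of $S$. Thus both pass through $y$, a contradiction.

Now an edge between non-leaves of $K^\circ$ splits the leaves into two sets of at least two elements each. By what we have shown, these sets span disjoint subtrees of $K$. So some edge of $K$ gives the same split. The two trees have equally many edges and no vertex of degree 2, so they have the same splits. Such a tree is determined by its splits [5]. ∎

**Theorem 2.** *If $H$ has minimum degree at least 4, then $\mathcal T(H)$ is not defined by any plain size-bounded program.*

*Proof.* By Lemmas 8 and 9, $B$ is isomorphic to $A$ by a map fixing the ports. Hence $B\oplus F_I\cong G$, contrary to Lemma 2. ∎

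**Corollary 1.** *For a regular graph $H$, the class $\mathcal T(H)$ has a plain size-bounded program if and only if $H$ has degree at most 3.*

*Proof.* If $H$ has maximum degree at most 3, a graph contains a subdivision of $H$ exactly when it has $H$ as a minor [6, Section 1.7]. Apply Theorems 1 and 2. ∎

## 5 Comparing the Hypothesis Spaces on Graph Theoretical Notions

In this section we show that plain weakly reducing programs are strictly stronger than plain size-bounded programs, and that they too miss a basic notion.

**Theorem 3.** *For every $H$, the class $\mathcal T(H)$ has a plain weakly reducing program.*

*Proof.* We use Lemma 1, starting with the step that deletes one of two parallel edges. Simple members of $\mathcal T(H)$ have average degree at most a constant $\lambda$ [10]. So every large simple member $G$ has a set $J$ of $|V(H)|+1$ vertices of degree at most $2\lambda$.

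Let $A$ consist of the inner vertices $J$, the edges meeting $J$, and the ports $N(J)$. Let $B_1,\dots,B_m$ be all pieces obtained by deleting one vertex of $J$ and possibly adding one edge between two of its neighbors. Only finitely many such steps arise.

In any $A\oplus F$, a subdivision of $H$ has some vertex of $J$ that is not one of its branch vertices. It therefore survives in some $B_i\oplus F$, and the step is sound. The graphs obtained from $G$ are smaller topological minors of $G$, so they belong to $\mathcal T(H)$. ∎

For the remaining lower bounds, we apply Lemma 2 directly to a graph $G$ from (Y) with $D>2k$ and girth greater than $k$. We take $I=V(G)\setminus U$. Then $A=A_I$ is the forest $G[U]$, and all its vertices are ports.

**Lemma 10.** *Let $A$ be a forest without inner vertices. If $|B|\le|A|$ and $B\ne A$, then $A$ has an edge $ab$ such that $a$ lies in a component of $B$ that is a tree, and $a,b$ are nonadjacent in $B$.*

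*Proof.* Suppose not. Let $U'$ be the set of ports in the components of $B$ that are not trees. Every edge of $A$ with an end outside $U'$ occurs in a tree component of $B$. The other components of $B$ have at least $|U'|$ edges, whereas $A[U']$ has fewer if $U'\ne\emptyset$. So $|B|\le|A|$ forces $U'=\emptyset$. Then $B$ contains $A$, and $B=A$. ∎

**Theorem 4.** *Let $\mathcal H$ be a finite nonempty set of 2-connected graphs. The class of graphs with no subgraph in $\mathcal H$ has a plain weakly reducing program but no plain size-bounded program.*

*Proof.* Let $r$ be the largest number of edges of a member of $\mathcal H$. For the weakly reducing program, expose $r+1$ edges and take one premise for the deletion of each. This is sound, since a forbidden subgraph misses one of them. Large graphs with at most $r$ edges are handled by deleting an isolated vertex.

Suppose that a plain size-bounded program exists. Choose $G$ as above, with girth so large that it belongs to the class. Lemmas 2 and 10 give a sound step $(A;B)$ and an edge $ab$. The piece $B$ contains no member of $\mathcal H$.

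Choose $H\in\mathcal H$ of least cycle rank and, subject to this, with the most vertices. Let $F$ be $H$ minus an edge, with the ends of that edge placed at $a$ and $b$. Its other vertices are inner, and the other ports are isolated. Then $A\oplus F$ contains $H$.

Every block of $B\oplus F$ is a subgraph of $B$ or of a graph $H'$ obtained from $H$ by subdividing the removed edge at least once. A proper subgraph of $H'$ has smaller cycle rank than $H$. The graph $H'$ itself has the same cycle rank and more vertices. So $B\oplus F$ contains no member of $\mathcal H$, contrary to soundness. ∎

**Theorem 5.** *The bipartite graphs have a plain size-bounded program. For $q\ge3$, the $q$-colorable graphs have no plain weakly reducing program.*

*Proof.* For bipartite graphs, use the steps deleting an isolated vertex, a leaf, or one of two parallel edges. Add the step that replaces the edge $a_3a_4$ of a path $a_1a_2a_3a_4$ by $a_1a_4$. All these steps preserve 2-colorability in both directions. The last one shortens a cycle of length at least 4 by two. So Lemma 1 applies when graphs are ordered first by size and then by girth.

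Let $q\ge3$, and suppose that a plain weakly reducing program exists. The graph $G$ above is bipartite, so Lemma 2 gives a sound step $(A;B_1,\dots,B_m)$ in which each $B_i$ is $q$-colorable and differs from $A$. Take an edge $a_ib_i$ of $A$ from Lemma 10. By recoloring the tree containing $a_i$, we obtain a $q$-coloring $\varphi_i$ of $B_i$ with $\varphi_i(a_i)=\varphi_i(b_i)$.

Let $K_q^m$ be the graph on $\{1,\dots,q\}^m$ in which two tuples are adjacent if they differ in every coordinate. By a theorem of Greenwell and Lovász [9], each of its $q$-colorings is a coordinate projection followed by a permutation of the colors. Let $F$ have $K_q^m$ as its inner part, and join each port $a$ to all neighbors of $(\varphi_1(a),\dots,\varphi_m(a))$.

The coloring $\varphi_i$ and the $i$-th projection together color $B_i\oplus F$. On the other hand, every $q$-coloring of $F$ agrees on the ports with some $\varphi_i$, up to a permutation of the colors. It therefore gives $a_i$ and $b_i$ the same color. So $A\oplus F$ is not $q$-colorable, contrary to soundness. ∎

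Table 1 collects the results. An entry "no" means that a refutably inductive inference algorithm, given complete data, must refute the corresponding space of plain programs under every bound on the numbers of rules and atoms.

**Table 1.** Existence of programs without theoretical terms.

| No. | Class of graphs | Size-bounded | Weakly reducing |
|---|---|---|---|
| 1 | any minor-closed class | yes | yes |
| 2 | no subdivision of $H$, where $H$ has maximum degree $\le3$ | yes | yes |
| 3 | no subdivision of $H$, where $H$ has minimum degree $\ge4$ | no | yes |
| 4 | finitely many forbidden 2-connected subgraphs (at least one) | no | yes |
| 5 | bipartite | yes | yes |
| 6 | $q$-colorable, $q\ge3$ | no | no |

## 6 Concluding Remarks

We have shown that size-bounded FGS programs define all minor-closed classes without theoretical terms, and that for excluded subdivisions of regular graphs this ability ends between degrees 3 and 4.

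Our results do not classify the graphs $H$ that have both a vertex of degree at most 3 and a vertex of degree at least 4. A vertex of large degree is not enough for a lower bound. For example, $\mathcal T(K_{1,4})$ has a plain size-bounded program, whose main step deletes an edge after exposing all edges at both of its ends. We also leave open whether every immersion-closed class has such a program.

## References

1. N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3:801–808, 1990.
2. S. Arnborg, B. Courcelle, A. Proskurowski, and D. Seese. An algebraic theory of graph reduction. *Journal of the ACM*, 40(5):1134–1164, 1993.
3. A. Bakewell, D. Plump, and C. Runciman. Specifying pointer structures by graph reduction. *Proc. AGTIVE 2003, Springer-Verlag, LNCS 3062*, pages 30–44, 2004.
4. J. Baste, I. Sau, and D. M. Thilikos. Hitting minors on bounded treewidth graphs. IV. An optimal algorithm. *SIAM Journal on Computing*, 52(4):865–912, 2023. arXiv:1907.04442.
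5. P. Buneman. The recovery of trees from measures of dissimilarity. *Mathematics in the Archaeological and Historical Sciences, Edinburgh University Press*, pages 387–395, 1971.
6. R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.
7. G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16(6):1004–1022, 1987.
8. C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001.
9. D. Greenwell and L. Lovász. Applications of product colouring. *Acta Mathematica Academiae Scientiarum Hungaricae*, 25:335–340, 1974.
10. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174:265–268, 1967.
11. T. Miyahara, T. Shoudai, T. Uchida, T. Kuboyama, K. Takahashi, and H. Ueda. Discovering new knowledge from graph data using inductive logic programming. *Proc. ILP-99, Springer-Verlag, LNAI 1634*, pages 222–233, 1999.
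12. Y. Mukouchi and S. Arikawa. Towards a mathematical theory of machine discovery from facts. *Theoretical Computer Science*, 137:53–84, 1995.
13. N. Robertson and P. D. Seymour. Graph minors. XX. Wagner's conjecture. *Journal of Combinatorial Theory, Series B*, 92:325–357, 2004.
14. R. Thomas and P. Wollan. An improved linear edge bound for graph linkages. *European Journal of Combinatorics*, 26:309–324, 2005.
15. T. Uchida, T. Shoudai, and S. Miyano. Parallel algorithm for refutation tree problem on formal graph systems. *IEICE Trans. Inf. Syst.*, E78-D(2):99–112, 1995.
16. J. Valdes, R. E. Tarjan, and E. L. Lawler. The recognition of series parallel digraphs. *SIAM Journal on Computing*, 11(2):298–313, 1982.
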